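# Distributed Max-Min Energy Efficiency in the Multicell MISO Downlink: Global Optimality for Any Fixed Split of the Circuit Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the maximization of the minimum energy efficiency (EE) of $B$ multiantenna base stations (BSs), each serving $K$ single-antenna users. Known decentralized methods guarantee at most stationarity. We show that once the circuit power of each BS is split among its users, achieving a target EE is exactly a convex problem. For any fixed split, we give a single-loop decentralized algorithm that attains a fraction $1-2\kappa\log(BK\kappa^3)/T$ of the global optimum for that split after $T$ iterations, where $\kappa$ is an explicit measure of the signal-to-noise ratio. An iteration requires one local convex program, solved exactly, and $2K$ real numbers per ordered pair of BSs. This solves the per-BS problem globally for $K=1$, and the per-user problem globally for every $K$. For the per-BS problem with any $K$, we prove that every stationary point of positive value is globally optimal for the split it induces, and we reach such a value by a second single-loop algorithm. For $K\ge2$ and at least three antennas, the optimum over all splits is NP-hard to approximate even within exponential factors.**

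***Index Terms*—Energy efficiency, max-min fractional programming, hidden convexity, interference pricing, global optimization.**

## I. Introduction

Energy efficiency (EE) is the data rate delivered per unit of consumed power. When base stations (BSs) draw on separate energy supplies, it is natural to maximize the smallest of their EEs. Interference makes this a nonconvex fractional program.

Most existing designs are local methods. He *et al.* [2] treated a per-user criterion by alternating optimization, and the per-BS criterion was treated in [3] by successive convex approximation (SCA). Our starting point is the work of Nguyen, Vu, Juntti and Tran [1], who decentralized SCA by the alternating direction method of multipliers (ADMM). Their main result concerns a single-loop scheme with one ADMM update per convexification. It states that the augmented Lagrangian decreases if the penalty exceeds an unknown threshold. It provides neither a rate nor a bound on the distance from the optimum. Its proof also treats the indicator function of a local feasible set as Lipschitz continuous, which fails on the boundary, so we do not rely on it.

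Later work on general nonconvex problems gives rates, but only for stationarity. Examples are the two-level ADMM of [4], the $O(\varepsilon^{-3})$ decentralized finite-max method of [5], and the $O(\varepsilon^{-5/2})$ single-loop minimax method of [6]. General frameworks for globally optimal EE have exponential worst-case cost [7], [8].

Tractable special cases are known. Balancing the signal-to-interference-plus-noise ratios (SINRs) reduces to cone programs [9], [10]. As noted in [1], this covers one user per cell in the limit of large circuit power, and the complexity of the EE problem is left open there. With single-antenna transmitters, logarithmic power variables convexify per-link problems [11]. For the multiple-input single-output (MISO) interference channel, Huang, Xu and Qiu [12] gave a decentralized method that reaches the EE Pareto boundary in simulations, without a proof. The experiments in [2] likewise suggest global optimality.

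In this paper we replace the scheme of [1] by single-loop algorithms that use the same local channel knowledge and no more signaling per iteration. The key object is a *split* of each BS's circuit power among its users. We prove the following.

- For a fixed split, achieving a given EE is exactly a convex problem. Every Karush-Kuhn-Tucker (KKT) point of positive value is globally optimal for its own split (Theorem 1).
- For a fixed split, our first algorithm converges to the global optimum at rate $O(1/T)$, with no parameter to tune (Theorem 2). With one user per cell the split is unique, so this is the global optimum of the problem in [1].
- For any number of users per cell and any start of positive value, the objective value of our second algorithm converges to that of a KKT point, to which Theorem 1 applies (Theorem 3).
- With at least two users and three antennas per cell, the optimum over all splits is NP-hard to approximate (Theorem 4).

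We use the quadratic transform of Shen and Yu [13], interference pricing [14], and the analysis of multiplicative updates through smoothness relative to the entropy [15], [16]. To our knowledge, the exact convexification, the rule for averaging beamformers and the curvature bound of Lemma 3 are new. The second algorithm combines entropic smoothing [17] with the nonconvex Frank-Wolfe step [18]. Its stationarity rate is standard, and what is new there is the optimality of its limit.

Section II states the problem, and Section III derives the convex reformulation. Section IV presents the algorithms, Section V analyzes them, and Section VI concludes.

*Notation:* Norms are Euclidean, logarithms are natural, and $x^*$ is the complex conjugate. We write $x^+=\max(x,0)$ and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^H\mathbf M\mathbf x$. Gradients refer to the inner product $\langle\mathbf x,\mathbf y\rangle=\Re(\mathbf x^H\mathbf y)$.

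## II. System Model and Problem Formulation

There are $B$ BSs with $N$ antennas each. BS $b$ serves a set $\mathcal U_b$ of $K$ users, and $b(i)$ is the BS of user $i$. The channel from BS $b$ to user $i$, normalized to unit noise power, is $\mathbf h_{b,i}\in\mathbb C^{1\times N}$. Put $\mathbf g_{ji}=\mathbf h_{b(j),i}$ and $\mathbf h_i=\mathbf g_{ii}$, and assume $\mathbf h_i\ne\mathbf 0$. For beamformers $\mathbf w_i\in\mathbb C^N$, define

$$q_i(\mathbf w)=1+\sum_{j\ne i}|\mathbf g_{ji}\mathbf w_j|^2,\qquad \gamma_i=\frac{|\mathbf h_i\mathbf w_i|^2}{q_i},\qquad r_i=\log(1+\gamma_i).\tag{1}$$

Let $\mathbf w_{[b]}$ stack the beamformers of BS $b$. Up to a common constant factor, the EE in [1] is

$$f_b(\mathbf w)=\frac{\sum_{i\in\mathcal U_b}r_i(\mathbf w)}{\|\mathbf w_{[b]}\|^2+C},\tag{2}$$

where $C>0$ is the circuit power times the amplifier efficiency. With power budgets $P_b>0$, the problem is

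$$\eta^\star=\max_{\mathbf w\in\mathcal W}F(\mathbf w),\qquad F=\min_b f_b,\qquad \mathcal W=\{\mathbf w:\|\mathbf w_{[b]}\|^2\le P_b\ \ \forall b\}.\tag{3}$$

We measure stationarity on $\mathcal W$ by the continuous function

$$\operatorname{res}(\mathbf w)=\min_{\boldsymbol\beta}\Big\{\max_{\mathbf v\in\mathcal W}\Big\langle\sum_b\beta_b\nabla f_b(\mathbf w),\mathbf v-\mathbf w\Big\rangle+\sum_b\beta_b\big(f_b(\mathbf w)-F(\mathbf w)\big)\Big\},\tag{4}$$

where $\boldsymbol\beta$ ranges over probability vectors. It vanishes exactly at the KKT points of (3). Our bounds involve the constants

$$H=\max_i\|\mathbf h_i\|^2,\qquad A=1+\max_i\sum_b\|\mathbf h_{b,i}\|^2(P_b+C).\tag{5}$$

## III. Centralized Design by Exact Convexification

### A. Equivalent Formulation

A *split* is a vector $\mathbf c\ge\mathbf 0$ with $\sum_{i\in\mathcal U_b}c_i=C$ for every $b$. Users with $c_i=0$ are switched off, and $\mathcal W_{\mathbf c}$ is the set of $\mathbf w\in\mathcal W$ with $\mathbf w_i=\mathbf 0$ for these users. Define

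$$\eta(\mathbf c)=\max_{\mathbf w\in\mathcal W_{\mathbf c}}F_{\mathbf c}(\mathbf w),\qquad F_{\mathbf c}(\mathbf w)=\min_{i:\,c_i>0}\frac{r_i(\mathbf w)}{\|\mathbf w_i\|^2+c_i}.\tag{6}$$

We have $0<\eta(\mathbf c)\le H$, because $\mathbf h_i\neq\mathbf 0$ and $r_i\le H\|\mathbf w_i\|^2$. For $K=1$, problems (3) and (6) coincide. For $c_i=C/K$, problem (6) is the coordinated-beamforming version of the per-user problem of [2].

Every $\mathbf w\in\mathcal W$ with $F(\mathbf w)>0$ induces a split

$$c_i(\mathbf w)=\frac{C\,e_i^+}{\sum_{j\in\mathcal U_{b(i)}}e_j^+},\qquad e_i=\frac{r_i(\mathbf w)}{F(\mathbf w)}-\|\mathbf w_i\|^2.\tag{7}$$

This is well defined, since $f_b\ge F$ gives $\sum_{j\in\mathcal U_b}e_j\ge C$.

Fix a split and a level $\eta>0$. For each user with $c_i>0$, let

$$\Phi_i^\eta(p)=e^{\eta(p+c_i)}-1,\qquad J_i^\eta(\mathbf w_i)=\frac{|\mathbf h_i\mathbf w_i|^2}{\Phi_i^\eta(\|\mathbf w_i\|^2)},\qquad G_i^\eta=J_i^\eta-q_i.\tag{8}$$

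Thus $J_i^\eta$ is the interference plus noise that user $i$ can tolerate at level $\eta$, and $G_i^\eta$ is its slack. On $\mathcal W_{\mathbf c}$,

$$F_{\mathbf c}(\mathbf w)\ge\eta\iff G_i^\eta(\mathbf w)\ge0\ \text{ for all } i \text{ with } c_i>0,\tag{9}$$

and the same holds with strict inequalities. We drop the superscript when the level is fixed. The following bounds are elementary:

$$\Phi_i'\ge\eta,\qquad \frac{\Phi_i(p)}{\Phi_i'(p)}\le p+c_i,\qquad 0\le J_i\le\frac H\eta,\qquad 1\le q_i\le A\ \text{ on }\mathcal W.\tag{10}$$

### B. Convex Reformulation

We apply the quadratic transform [13] to the tolerable interference:

$$J_i(\mathbf w_i)=\max_{y\in\mathbb C}\big\{2\Re(y\mathbf h_i\mathbf w_i)-|y|^2\Phi_i(\|\mathbf w_i\|^2)\big\}.\tag{11}$$

The maximizer is $y_i=(\mathbf h_i\mathbf w_i)^*/\Phi_i(\|\mathbf w_i\|^2)$. Instead of alternating between $y_i$ and $\mathbf w_i$, we pass to the variables $\mathbf m_i=y_i\mathbf w_i$ and $s_i=|y_i|^2$. This gives the following system in $\mathbf m_i\in\mathbb C^N$ and $s_i>0$, indexed by the users with $c_i>0$:

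$$\begin{aligned}2\Re(\mathbf h_i\mathbf m_i)-s_i\Phi_i\big(\|\mathbf m_i\|^2/s_i\big)&\ge1+\textstyle\sum_{j\ne i}|\mathbf g_{ji}\mathbf m_j|^2/s_j&&\forall i,\\ \textstyle\sum_{i\in\mathcal U_b}\|\mathbf m_i\|^2/s_i&\le P_b&&\forall b.\end{aligned}\tag{12}$$

**Theorem 1.**

*(a) We have $F\ge F_{\mathbf c}$ on $\mathcal W_{\mathbf c}$, and $\eta^\star=\max_{\mathbf c}\eta(\mathbf c)$.*

*(b) For every split and every $\eta>0$, system (12) is convex, and it is feasible if and only if $\eta\le\eta(\mathbf c)$. Any solution gives beamformers $\mathbf w_i=\mathbf m_i/\sqrt{s_i}$ with $F_{\mathbf c}(\mathbf w)\ge\eta$.*

*(c) Every KKT point of (6) with positive value is a global maximizer of (6). Every KKT point $\mathbf w$ of (3) with $F(\mathbf w)>0$ satisfies $F(\mathbf w)=\eta(\mathbf c(\mathbf w))$. For $K=1$ it is therefore a global maximizer of (3).*

*Proof of (a) and (b).* Summing $r_i\ge F_{\mathbf c}(\mathbf w)(\|\mathbf w_i\|^2+c_i)$ over a cell gives $F\ge F_{\mathbf c}$. Conversely, (7) gives $c_i(\mathbf w)\le e_i^+$. Switching off the users with $c_i(\mathbf w)=0$ does not reduce any other rate, so

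$$\eta(\mathbf c(\mathbf w))\ge F(\mathbf w).\tag{13}$$

Taking $\mathbf w$ optimal proves (a).

The perspective $s\Phi_i(z/s)$ is jointly convex and nondecreasing in $z$. It therefore remains convex after substituting $z=\|\mathbf m\|^2$. All other nonlinear terms of (12) are quadratic-over-linear, so (12) is convex.

If $F_{\mathbf c}(\mathbf w)\ge\eta$, then $y_i\ne0$, and $(\mathbf m_i,s_i)=(y_i\mathbf w_i,|y_i|^2)$ solves (12) by (9). Conversely, given a solution, set $\mathbf w_i=\mathbf m_i/\sqrt{s_i}$. Taking $y=\sqrt{s_i}$ in (11) shows that $G_i(\mathbf w)\ge0$. ∎

Bisection thus determines $\eta(\mathbf c)$ within $\varepsilon<H$ by $\lceil\log_2(H/\varepsilon)\rceil$ convex feasibility problems.

Part (c) rests on the next lemma, which also drives the convergence analysis. It concerns one user, whose index is omitted.

**Lemma 1.** *Let $\ell(\mathbf v)=\lambda J(\mathbf v)-\|\mathbf v\|_{\mathbf M}^2$, with $\lambda>0$ and $\mathbf M\succeq\mathbf 0$. Let $\mathbf w$ be a stationary point of $\ell$ with $\mathbf h\mathbf w>0$, and let $\mathbf h\mathbf v\ge0$. Put*

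$$y=\frac{\mathbf h\mathbf w}{\Phi(\|\mathbf w\|^2)},\qquad \rho=\frac{\mathbf h\mathbf v}{y\,\Phi(\|\mathbf v\|^2)},\qquad a=\lambda y^2\Phi'(\|\mathbf w\|^2).$$

*Then*

$$\ell(\mathbf w)-\ell(\mathbf v)\ge\|\mathbf v-\rho\mathbf w\|_{\mathbf M}^2+a\|\rho\mathbf v-\mathbf w\|^2,\qquad \|\mathbf w\|_{\mathbf M}^2\le ac.\tag{14}$$

Since $\ell$ is invariant under phase rotation, every stationary point with $\mathbf h\mathbf w\ne0$ is a global maximizer of $\ell$. Lemma 1 and Theorem 1(c) are proved in Appendix A.

## IV. Decentralized Approaches

As in [1], BS $b$ knows only its own channels $\{\mathbf h_{b,i}\}_i$. It can solve local convex programs exactly and send real numbers to every other BS. The constants $H$, $A$ and $\max_bP_b$, and the list of active users, are shared at the start using $O(K)$ numbers per pair of BSs.

### A. Pricing Method for a Fixed Split

Fix $\mathbf c$ and discard the users with $c_i=0$. For a positive probability vector $\boldsymbol\lambda$ of prices, define

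$$\mathcal L^\eta(\mathbf w,\boldsymbol\lambda)=\sum_i\lambda_iG_i^\eta(\mathbf w),\qquad D^\eta(\boldsymbol\lambda)=\max_{\mathbf w\in\mathcal W_{\mathbf c}}\mathcal L^\eta(\mathbf w,\boldsymbol\lambda).$$

No quadratic penalty is added, because the EE constraints already supply enough curvature.

*Update of Local Variables.* The Lagrangian separates over the BSs. At iteration $t$, BS $b$ computes

$$\mathbf w_{[b]}^t\in\arg\max_{\|\mathbf w_{[b]}\|^2\le P_b}\ \sum_{j\in\mathcal U_b}\Big(\lambda_j^tJ_j^{\eta_t}(\mathbf w_j)-\sum_{i\ne j}\lambda_i^t|\mathbf g_{ji}\mathbf w_j|^2\Big).\tag{15}$$

Any beam with $\mathbf h_j\mathbf w_j^t=0$ is set to zero, which preserves optimality.

*Update of Prices and Level.* Put

$$G_i^t=G_i^{\eta_t}(\mathbf w^t),\qquad d_t=\sum_i\lambda_i^tG_i^t,\qquad \kappa_t=A+\frac H{\eta_t},\qquad \alpha_t=\frac1{2\kappa_t}.$$

With $Z_t$ normalizing the prices to sum to one, set

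$$\lambda_i^{t+1}=\frac{\lambda_i^te^{-\alpha_tG_i^t}}{Z_t},\qquad \frac1{\eta_{t+1}}=\frac1{\eta_t}-\frac{d_t}H.\tag{16}$$

*Averaging of Beamformers.* We average in the variables of (12). Let $y_i^t=(\mathbf h_i\mathbf w_i^t)^*/\Phi_i^{\eta_t}(\|\mathbf w_i^t\|^2)$. For weights $\theta_t\ge0$ summing to one, define

$$\bar{\mathbf w}_i=\frac{\sum_t\theta_ty_i^t\mathbf w_i^t}{\big(\sum_t\theta_t|y_i^t|^2\big)^{1/2}},\tag{17}$$

with $\bar{\mathbf w}_i=\mathbf 0$ if the denominator vanishes.

> **Algorithm 1** Decentralized pricing for a fixed split
>
> 1. Set $\eta_0=H$ and let $\boldsymbol\lambda^0$ be uniform.
> 2. For $t=0,\dots,T-1$, every BS:
>    - solves (15);
>    - tells each other BS the interference power it causes at each user of that BS;
>    - broadcasts the slacks $G_i^t$ of its own users;
>    - performs (16).
> 3. Output $\bar{\mathbf w}^T$ from (17), with $\theta_t=\alpha_t/\sum_{\tau<T}\alpha_\tau$.

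*1) Exchanged Information:* Each BS sends at most $2K$ real numbers to each other BS per iteration, compared with $2K+2$ in [1].

*2) Per-BS Computation:* In the variables of (12), problem (15) is a convex program in at most $K(2N+1)$ real variables. A silent beam is represented by $(\mathbf m_j,s_j)=(\mathbf 0,0)$ and contributes zero. The output (17) needs only running sums, so $T$ need not be fixed in advance.

### B. Method for a Free Split

For $K\ge2$, a split can be selected by an ascent method on (3). For $\mu>0$, let

$$\widetilde F_\mu=-\mu\log\sum_be^{-f_b/\mu}=\min_{\boldsymbol\beta}\sum_b\beta_b(f_b+\mu\log\beta_b).\tag{18}$$

The minimizing probability vector is $\beta_b\propto e^{-f_b/\mu}$, and $\nabla\widetilde F_\mu=\sum_b\beta_b\nabla f_b$. Put $\Lambda=\max\{A,\max_bP_b/C\}$ and $E=44K\Lambda^2/C$.

> **Algorithm 2** Decentralized ascent with a free split
>
> 1. Choose $\mathbf w^0\in\mathcal W$ with $F(\mathbf w^0)>0$. Set $\mu_t=F(\mathbf w^0)(t+1)^{-1/3}/(2\log(2B))$ and $L_t=E+E^2/\mu_t$.
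> 2. For $t=0,1,\dots$:
>    - BS $b$ computes its block $\mathbf z_b$ of $\nabla\widetilde F_{\mu_t}(\mathbf w^t)$;
>    - it sets $\mathbf v_{[b]}=\sqrt{P_b}\,\mathbf z_b/\|\mathbf z_b\|$, or $\mathbf v_{[b]}=\mathbf w^t_{[b]}$ if $\mathbf z_b=\mathbf 0$;
>    - the BSs form $\xi_t=\sum_b\langle\mathbf z_b,\mathbf v_{[b]}-\mathbf w_{[b]}^t\rangle$;
>    - they set $\mathbf w^{t+1}=\mathbf w^t+(\xi_t/L_t)(\mathbf v-\mathbf w^t)$.

All updates have closed form. BS $b$ sends each other BS $K$ interference powers, the $K$ derivatives $\partial f_b/\partial q_i$, the value $f_b$, and its term of $\xi_t$. This totals $2K+2$ numbers.

## V. Convergence Analysis

### A. Convergence of Algorithm 1

**Lemma 2.** *For arbitrary beamformers $\mathbf w^t$ and levels $\eta_t\ge\eta>0$, the average (17) satisfies, for every row vector $\mathbf g$,*

$$\|\bar{\mathbf w}_i\|^2\le\sum_t\theta_t\|\mathbf w_i^t\|^2,\qquad |\mathbf g\bar{\mathbf w}_i|^2\le\sum_t\theta_t|\mathbf g\mathbf w_i^t|^2,\qquad J_i^\eta(\bar{\mathbf w}_i)\ge\sum_t\theta_tJ_i^{\eta_t}(\mathbf w_i^t).$$

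**Lemma 3.** *Fix $\eta>0$ and positive prices $\boldsymbol\lambda$. Let $\mathbf w$ maximize $\mathcal L(\cdot,\boldsymbol\lambda)$ over $\mathcal W_{\mathbf c}$, with $\mathbf w_j=\mathbf 0$ whenever $\mathbf h_j\mathbf w_j=0$. Then, for every $\mathbf v\in\mathcal W_{\mathbf c}$,*

$$\sum_i\lambda_i\big(G_i(\mathbf v)-G_i(\mathbf w)\big)^2\le2\Big(A+\frac H\eta\Big)\big(\mathcal L(\mathbf w,\boldsymbol\lambda)-\mathcal L(\mathbf v,\boldsymbol\lambda)\big).\tag{19}$$

The proofs are in Appendices B and C. Our main result follows from these lemmas.

**Theorem 2.** *Fix any split $\mathbf c$, and put*

$$\kappa=A+\frac H{\eta(\mathbf c)},\qquad \varepsilon_T=\frac{2\kappa\log(BK\kappa^3)}T.$$

*The levels $\eta_t$ of Algorithm 1 are nonincreasing. For every $T\ge1$, the output lies in $\mathcal W_{\mathbf c}$ and satisfies*

$$(1-\varepsilon_T)\,\eta_T\le F_{\mathbf c}(\bar{\mathbf w}^T)\le\eta(\mathbf c)\le\eta_T.\tag{20}$$

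*In particular, $F(\bar{\mathbf w}^T)\ge(1-\varepsilon_T)\eta(\mathbf c)$. For $K=1$, this reads $F(\bar{\mathbf w}^T)\ge(1-\varepsilon_T)\eta^\star$.*

*Proof.* *Step 1: the price update.* Suppose $\eta_t>0$, and note that $d_t=D^{\eta_t}(\boldsymbol\lambda^t)$. Write $\boldsymbol\lambda=\boldsymbol\lambda^t$, $\boldsymbol\lambda'=\boldsymbol\lambda^{t+1}$ and $x_i=\log(\lambda_i'/\lambda_i)=-\alpha_tG_i^t-\log Z_t$. Define

$$S_t=\sum_i(\lambda_i'-\lambda_i)x_i=\alpha_t\sum_i(\lambda_i-\lambda_i')G_i^t\ \ge0.$$

By (10), any two slacks differ by at most $\kappa_t$, so $x_i\le1/2$. Hence $(e^{x_i}-1)^2\le2x_i(e^{x_i}-1)$, which gives

$$\sum_i\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i}\le2S_t.$$

For $\mathbf v\in\mathcal W_{\mathbf c}$, put $u_i=G_i^{\eta_t}(\mathbf v)-G_i^t$. Lemma 3 yields

$$\begin{aligned}\mathcal L^{\eta_t}(\mathbf v,\boldsymbol\lambda')&\le\sum_i\lambda_i'G_i^t+\sum_i\Big((\lambda_i'-\lambda_i)u_i-\frac{\lambda_iu_i^2}{2\kappa_t}\Big)\\&\le d_t-2\kappa_tS_t+\frac{\kappa_t}2\sum_i\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i}.\end{aligned}$$

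Therefore

$$D^{\eta_t}(\boldsymbol\lambda^{t+1})\le d_t-\kappa_tS_t.\tag{21}$$

Since $\sum_i\lambda_i'x_i$ is a relative entropy, it is nonnegative, and so

$$\log Z_t=-\alpha_td_t-\sum_i\lambda_ix_i\le-\alpha_td_t+S_t.\tag{22}$$

*Step 2: the level update.* The function $1/(e^z-1)-1/z$ is increasing for $z>0$, because its derivative is $z^{-2}-(2\sinh(z/2))^{-2}$. Apply this with $z=\eta(\|\mathbf w_i\|^2+c_i)$. For $0<\eta'\le\eta$ it gives $J_i^{\eta'}\le J_i^\eta+H(1/\eta'-1/\eta)$, and hence

$$D^{\eta'}(\boldsymbol\lambda)\le D^\eta(\boldsymbol\lambda)+H(1/\eta'-1/\eta)\quad\text{for all }\boldsymbol\lambda.\tag{23}$$

We show by induction that $d_t\le0$ and $\eta_t\ge\eta(\mathbf c)$. Both hold at $t=0$, since $\eta_0=H$ gives $J_i\le1\le q_i$. If they hold at $t$, then $0<\eta_{t+1}\le\eta_t$. By (16), (21) and (23),

$$D^{\eta_{t+1}}(\boldsymbol\lambda^t)\le0,\qquad d_{t+1}\le-\kappa_tS_t\le0.\tag{24}$$

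If $\eta_{t+1}<\eta(\mathbf c)$, a maximizer of (6) would have all slacks positive at level $\eta_{t+1}$. This contradicts the first inequality in (24), and the induction is complete.

*Step 3: summation.* We now have $2\le\kappa_t\le\kappa$ and $\kappa_{t+1}=\kappa_t+|d_t|$. Also $|d_t|\le1$, since $\mathcal L(\mathbf 0,\boldsymbol\lambda)=-1$. It follows that

$$\kappa_{t+1}\le\kappa_{t+2}\le2\kappa_t,\qquad \frac{|d_t|}{\kappa_{t+1}}\le\log\frac{\kappa_{t+1}}{\kappa_t}.$$

By (22) and (24),

$$\log Z_t\le\frac{|d_t|}{2\kappa_t}+\frac{|d_{t+1}|}{\kappa_t}\le\log\frac{\kappa_{t+1}}{\kappa_t}+2\log\frac{\kappa_{t+2}}{\kappa_{t+1}}.$$

The right side telescopes. Since $\lambda_i^T\le1$ and $\lambda_i^0\ge1/(BK)$,

$$-\sum_{t<T}\alpha_tG_i^t=\log\frac{\lambda_i^T}{\lambda_i^0}+\sum_{t<T}\log Z_t\le\log(BK\kappa^3).$$

Dividing by $\sum_{t<T}\alpha_t\ge T/(2\kappa)$ gives $\sum_t\theta_tG_i^t\ge-\varepsilon_T$ for every $i$.

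*Step 4: the output.* Lemma 2 gives $\bar{\mathbf w}^T\in\mathcal W_{\mathbf c}$ and $G_i^{\eta_T}(\bar{\mathbf w}^T)\ge-\varepsilon_T$. We may assume $\varepsilon_T<1$. As $q_i\ge1$, at the output we have $J_i^{\eta_T}\ge(1-\varepsilon_T)q_i$, that is, $\gamma_i\ge(1-\varepsilon_T)\Phi_i^{\eta_T}$. Concavity of the logarithm yields

$$r_i\ge(1-\varepsilon_T)\log\big(1+\Phi_i^{\eta_T}\big)=(1-\varepsilon_T)\,\eta_T\big(\|\bar{\mathbf w}_i^T\|^2+c_i\big).$$

This proves (20). ∎

*Remark 1.* The level $\eta_T$ is an upper bound known to every BS, so it provides a stopping certificate. For fixed $\kappa$, the number of iterations is logarithmic in $BK$ and independent of $N$. The constant $\kappa$ grows with the signal-to-noise ratio, and we do not claim that this dependence is optimal.

### B. Convergence of Algorithm 2

**Theorem 3.** *For every $K$ and every $\mathbf w^0\in\mathcal W$ with $F(\mathbf w^0)>0$, the iterates of Algorithm 2 lie in $\mathcal W$ and satisfy*

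$$\min_{T\le t<2T}\operatorname{res}(\mathbf w^t)\le\sqrt{2\eta^\star L_{2T}/T}+\mu_T\log B=O(T^{-1/3}).\tag{25}$$

*A subsequence converges to a KKT point $\mathbf w^\infty$ of (3), and*

$$\lim_{t\to\infty}F(\mathbf w^t)=F(\mathbf w^\infty)=\eta(\mathbf c(\mathbf w^\infty))>0.$$

*For $K=1$, this limit is $\eta^\star$.*

*Proof.* We first bound derivatives along a segment of $\mathcal W$ parametrized by $[0,1]$. If $\mathbf x$ is affine in the parameter and $\|\mathbf x'\|^2\le4\Lambda$, then $\varphi=\log(1+\|\mathbf x\|^2)$ satisfies

$$|\varphi'|\le\|\mathbf x'\|\le2\sqrt\Lambda,\qquad |\varphi''|\le2\|\mathbf x'\|^2\le8\Lambda.$$

Each $r_i$ is a difference of two such functions, and $0\le r_i\le\log A\le\sqrt\Lambda$. The reciprocal of the denominator in (2) is $e^{-\varphi}/C$, with $\mathbf x=\mathbf w_{[b]}/\sqrt C$. The product rule gives

$$|f_b'|\le\frac KC\big(4\sqrt\Lambda+2\Lambda\big)\le E,\qquad |f_b''|\le\frac KC\big(32\Lambda+12\Lambda^{3/2}\big)\le E.$$

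Consequently,

$$\widetilde F_\mu''\ge\sum_b\beta_b\big(f_b''-(f_b')^2/\mu\big)\ge-(E+E^2/\mu).$$

Moreover $0\le\xi_t\le E\le L_t$, so the iterates stay in $\mathcal W$. By (18), decreasing $\mu$ does not decrease $\widetilde F_\mu$. Hence

$$\widetilde F_{\mu_{t+1}}(\mathbf w^{t+1})\ge\widetilde F_{\mu_t}(\mathbf w^t)+\frac{\xi_t^2}{2L_t}.\tag{26}$$

Since $F-\mu\log B\le\widetilde F_\mu\le F$, this nondecreasing sequence lies in $[F(\mathbf w^0)/2,\eta^\star]$. It converges, and $F(\mathbf w^t)$ has the same positive limit.

Inserting the minimizer of (18) into (4) gives $\operatorname{res}(\mathbf w^t)\le\xi_t+\mu_t\log B$. Summing (26) over $T\le t<2T$ now proves (25). Compactness gives a subsequence converging to a zero of $\operatorname{res}$, and Theorem 1(c) applies to this point. ∎

### C. The Choice of the Split

For $K\ge2$, the optimum of (3) can be approached by a search over splits, whose size is independent of $N$.

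**Corollary 1.** *Let $0<\varepsilon\le1$ and $M=\lceil K/\varepsilon\rceil$. Run Algorithm 1 for $T$ iterations on each split whose entries are multiples of $C/M$. There are at most $(M+1)^{B(K-1)}$ such splits. The best output has $F\ge(1-\varepsilon_T)\eta^\star/(1+\varepsilon)$, where $\varepsilon_T$ is evaluated at $\kappa=A+2H/\eta^\star$.*

*Proof.* Let $\mathbf c$ be an optimal split. In each cell, the integers $\lfloor(1+\varepsilon)c_iM/C\rfloor$ sum to at least $(1+\varepsilon)M-K\ge M$. Hence some grid split satisfies $\mathbf c'\le(1+\varepsilon)\mathbf c$. Switching off the users with $c_i'=0$ in a maximizer for $\mathbf c$ shows that $\eta(\mathbf c')\ge\eta^\star/(1+\varepsilon)$. Now apply Theorem 2. ∎

The search is exponential in $B$. Unless P = NP, no polynomial-time method can replace it.

**Theorem 4.** *For all fixed integers $K\ge2$, $N\ge3$ and $k\ge1$, it is NP-hard to approximate $\eta^\star$ within a factor $2^{B^k}$, with the data encoded in binary.*

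The proof, a reduction from 3-SAT in the spirit of [10], is in Appendix D.

## VI. Conclusion

At a given EE level, the nonconvexity of max-min EE beamforming lies entirely in how each BS divides its circuit power among its users. For a fixed split, a single-loop pricing method reaches the global optimum at an explicit $O(1/T)$ rate. This covers the per-BS criterion with one user per cell and the per-user criterion with any number of users. For the per-BS criterion with several users per cell, KKT points of positive value are optimal for their own split, while the overall optimum is NP-hard to approximate once $N\ge3$. These results are analytical, and we have not compared the algorithms numerically with those of [1].

## Appendix A: Proofs of Lemma 1 and Theorem 1(c)

*Proof of Lemma 1.* Put $p=\|\mathbf w\|^2$ and $p'=\|\mathbf v\|^2$. Stationarity means

$$\lambda y\mathbf h^H=\mathbf M\mathbf w+a\mathbf w.\tag{27}$$

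The inner product with $\mathbf w$ gives $\lambda y^2\Phi(p)=\|\mathbf w\|_{\mathbf M}^2+ap$. Hence $\ell(\mathbf w)=ap$. By (10), also $\|\mathbf w\|_{\mathbf M}^2=a(\Phi(p)/\Phi'(p)-p)\le ac$.

Convexity of $\Phi$ gives $\lambda y^2\Phi(p')\ge\|\mathbf w\|_{\mathbf M}^2+ap'$. Combining this with the inner product of (27) and $\mathbf v$, we get

$$\begin{aligned}\ell(\mathbf v)&=2\rho\lambda y\,\mathbf h\mathbf v-\rho^2\lambda y^2\Phi(p')-\|\mathbf v\|_{\mathbf M}^2\\&\le2\rho\langle\mathbf v,\mathbf M\mathbf w+a\mathbf w\rangle-\rho^2\big(\|\mathbf w\|_{\mathbf M}^2+ap'\big)-\|\mathbf v\|_{\mathbf M}^2\\&=ap-\|\mathbf v-\rho\mathbf w\|_{\mathbf M}^2-a\|\rho\mathbf v-\mathbf w\|^2.\qquad∎\end{aligned}$$

*Proof of Theorem 1(c).* Let $\mathbf w$ be a KKT point of (3), with weights $\boldsymbol\beta$ and value $\eta>0$. If $\beta_b>0$, then $f_b(\mathbf w)=\eta$, and $\nabla f_b$ is a positive multiple of $\sum_{i\in\mathcal U_b}\nabla(r_i-\eta\|\mathbf w_i\|^2)$. The terms with $\mathbf w_i=\mathbf 0$ vanish.

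The set $\mathcal A=\{i:\beta_{b(i)}>0,\ \mathbf w_i\ne\mathbf 0\}$ is nonempty because $\eta>0$. The KKT conditions read

$$\sum_{i\in\mathcal A}\omega_i\nabla\big(r_i-\eta\|\mathbf w_i\|^2\big)=\sum_b\nu_b\nabla\|\mathbf w_{[b]}\|^2,\tag{28}$$

with $\omega_i>0$, $\nu_b\ge0$ and $\nu_b(\|\mathbf w_{[b]}\|^2-P_b)=0$.

For $i\in\mathcal A$, evaluate (28) in the direction that scales up $\mathbf w_i$ alone. No other rate increases in this direction, so

$$\frac{\gamma_i}{1+\gamma_i}\ge\eta\|\mathbf w_i\|^2>0.$$

Thus $\mathbf h_i\mathbf w_i\ne0$. Since $r_i>\gamma_i/(1+\gamma_i)$, we also have $e_i>0$ in (7). In a cell with $\beta_b>0$, the users outside $\mathcal A$ have $e_i=0$, and the $e_i$ sum to $C$. For $\mathbf c=\mathbf c(\mathbf w)$ we conclude that $c_i=e_i$, and so $G_i(\mathbf w)=0$, for all $i\in\mathcal A$.

At such a point $\Phi_i=\gamma_i$ and $\Phi_i'=\eta(1+\gamma_i)$. Differentiating (8) gives

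$$\nabla G_i=\frac{q_i(1+\gamma_i)}{\gamma_i}\nabla\big(r_i-\eta\|\mathbf w_i\|^2\big).$$

By (28), there are $\lambda_i>0$ such that $\mathbf w$ is an unconstrained stationary point of

$$\Psi(\mathbf v)=\sum_{i\in\mathcal A}\lambda_iG_i(\mathbf v)-\sum_b\nu_b\big(\|\mathbf v_{[b]}\|^2-P_b\big),$$

viewed as a function of all $BK$ beamformers. Moreover $\Psi(\mathbf w)=0$.

Up to a constant, $\Psi$ is a sum of functions of single beamformers. For $j\in\mathcal A$, the function has the form in Lemma 1. For $j\notin\mathcal A$, it is a concave quadratic. Each is therefore maximized at $\mathbf w_j$, so $\Psi\le0$ everywhere.

Any $\mathbf v\in\mathcal W_{\mathbf c}$ with $F_{\mathbf c}(\mathbf v)>\eta$ would have $\Psi(\mathbf v)>0$. Hence $\eta(\mathbf c)\le\eta$, and (13) gives equality.

For a KKT point of (6) with value $\eta>0$, discard the switched-off users and let $\mathcal A$ be the support of the multipliers. Then (28) holds, and $G_i(\mathbf w)=0$ and $\mathbf h_i\mathbf w_i\ne0$ on $\mathcal A$. The same argument with $\Psi$ gives $\eta=\eta(\mathbf c)$. ∎

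## Appendix B: Proof of Lemma 2

Omit the index $i$, and put

$$\mathbf m=\sum_t\theta_ty^t\mathbf w^t,\qquad s=\sum_t\theta_t|y^t|^2,\qquad \bar J=\sum_t\theta_tJ^{\eta_t}(\mathbf w^t).$$

If $s=0$, then $\bar J=0$ and the claims are immediate. Otherwise $\bar{\mathbf w}=\mathbf m/\sqrt s$, and the first two inequalities follow from the Cauchy-Schwarz inequality.

Convexity of the squared norm gives $\|\mathbf m\|^2\le\sum_t\theta_t|y^t|^2\|\mathbf w^t\|^2$. The function $\Phi^\eta$ is increasing and convex, and $\Phi^\eta\le\Phi^{\eta_t}$. Jensen's inequality with weights $\theta_t|y^t|^2/s$ therefore gives

$$s\,\Phi^\eta(\|\bar{\mathbf w}\|^2)\le\sum_t\theta_t|y^t|^2\Phi^{\eta_t}(\|\mathbf w^t\|^2)=\bar J.$$

Also $\mathbf h\mathbf m=\bar J$. Taking $y=\sqrt s$ in (11) yields $J^\eta(\bar{\mathbf w})\ge2\bar J-\bar J=\bar J$. ∎

## Appendix C: Proof of Lemma 3

We first separate the beams. The optimal value of (15) is a finite nondecreasing function of the power budget, and it is concave by Lemma 2. Let $\nu_b\ge0$ be a supergradient at $P_b>0$. The supergradient inequality shows that $\nu_b(\|\mathbf w_{[b]}\|^2-P_b)=0$, and that each $\mathbf w_j$ maximizes over $\mathbb C^N$ the function

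$$\ell_j(\mathbf x)=\lambda_jJ_j(\mathbf x)-\|\mathbf x\|_{\mathbf M_j}^2,\qquad \mathbf M_j=\nu_{b(j)}\mathbf I+\sum_{i\ne j}\lambda_i\mathbf g_{ji}^H\mathbf g_{ji}.$$

Put $\delta_j=\ell_j(\mathbf w_j)-\ell_j(\mathbf v_j)\ge0$. Feasibility of $\mathbf v$ gives

$$\sum_j\delta_j\le\mathcal L(\mathbf w,\boldsymbol\lambda)-\mathcal L(\mathbf v,\boldsymbol\lambda).\tag{29}$$

Let $\Delta_{jj}=J_j(\mathbf v_j)-J_j(\mathbf w_j)$, and let $\Delta_{ji}=|\mathbf g_{ji}\mathbf v_j|^2-|\mathbf g_{ji}\mathbf w_j|^2$ for $i\ne j$. Terms with $\mathbf g_{ji}=\mathbf 0$ are omitted below. We claim that

$$\lambda_j\Delta_{jj}^2\le\frac H\eta\,\delta_j,\qquad \sum_{i\ne j}\frac{\lambda_i\Delta_{ji}^2}{\|\mathbf g_{ji}\|^2}\le\big(\|\mathbf v_j\|^2+c_j\big)\delta_j.\tag{30}$$

To prove this, fix $j$ and drop it from the single-user quantities. Rotate phases so that $\mathbf h\mathbf w\ge0$ and $\mathbf h\mathbf v\ge0$, and put $p'=\|\mathbf v\|^2$.

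*Case 1: $\mathbf h\mathbf w>0$.* In the notation of Lemma 1, $\Delta_{jj}=y\mathbf h(\rho\mathbf v-\mathbf w)$. Since $\lambda y^2\le a/\eta$, the first bound follows from (14).

For $\mathbf g=\mathbf g_{ji}$, expanding the right side verifies the identity

$$\Delta_{ji}=\Re\big[(\mathbf g\mathbf v)^*\,\mathbf g(\mathbf v-\rho\mathbf w)+(\mathbf g\mathbf w)^*\,\mathbf g(\rho\mathbf v-\mathbf w)\big].$$

Hence

$$\frac{|\Delta_{ji}|}{\|\mathbf g\|}\le\sqrt{p'}\,|\mathbf g(\mathbf v-\rho\mathbf w)|+\|\rho\mathbf v-\mathbf w\|\,|\mathbf g\mathbf w|.$$

By Minkowski's inequality, the square root of the sum in (30) is at most

$$\sqrt{p'}\,\|\mathbf v-\rho\mathbf w\|_{\mathbf M}+\|\rho\mathbf v-\mathbf w\|\,\|\mathbf w\|_{\mathbf M}.$$

Both parts of (14) and the Cauchy-Schwarz inequality bound this by $\sqrt{(p'+c)\delta}$.

*Case 2: $\mathbf w=\mathbf 0$.* Here $\ell(\tau\mathbf v)\le0$ for all $\tau>0$. Dividing by $\tau^2$ and letting $\tau\to0$ gives $\lambda|\mathbf h\mathbf v|^2\le\Phi(0)\|\mathbf v\|_{\mathbf M}^2$. With $\sigma=1-\Phi(0)/\Phi(p')$, it follows that

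$$\lambda J(\mathbf v)\le\|\mathbf v\|_{\mathbf M}^2,\qquad \delta\ge\sigma\|\mathbf v\|_{\mathbf M}^2.$$

Since $\Phi(p')-\Phi(0)\ge\eta p'$, we have $J(\mathbf v)\le Hp'/\Phi(p')\le H\sigma/\eta$. Thus $\lambda J(\mathbf v)^2\le H\delta/\eta$, which is the first bound.

Since $\Phi(p)/(p+c)$ is increasing, $\sigma\ge p'/(p'+c)$. The sum in (30) is at most $p'\|\mathbf v\|_{\mathbf M}^2\le(p'+c)\delta$. This proves (30).

Finally, $G_i(\mathbf v)-G_i(\mathbf w)=\Delta_{ii}-\sum_{j\ne i}\Delta_{ji}$. Take the weights

$$R_{ii}=H/\eta,\qquad R_{ji}=\|\mathbf g_{ji}\|^2\big(\|\mathbf v_j\|^2+c_j\big)\quad(j\neq i).$$

By (5), $\sum_jR_{ji}\le A+H/\eta$. The Cauchy-Schwarz inequality and (30) give

$$\sum_i\lambda_i\big(G_i(\mathbf v)-G_i(\mathbf w)\big)^2\le\Big(A+\frac H\eta\Big)\sum_j\sum_i\frac{\lambda_i\Delta_{ji}^2}{R_{ji}}\le2\Big(A+\frac H\eta\Big)\sum_j\delta_j.$$

Together with (29), this proves (19). ∎

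## Appendix D: Proof of Theorem 4

First let $K=2$ and $N=3$. Take a 3-SAT formula with three distinct variables in each clause. Set $P_b=C=1$, let $\Gamma$ be a positive integer, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors.

- Each variable has a cell. Its two users are labeled by the two literals of the variable and have direct channel $(1,0,0)$.
- Each clause $l_1\vee l_2\vee l_3$ has a cell whose two users have direct channel $(1,1,1)$. For $n=1,2,3$, the channel from its BS to the user labeled $\neg l_n$ is $\Gamma\mathbf e_n^T$.
- All other cross channels are zero.

Suppose the formula has a satisfying assignment. Each variable BS serves only its true literal, with beam $\mathbf e_1$. Each clause BS serves one user with beam $\mathbf e_n$, where $l_n$ is true. No served user receives interference, so $\eta^\star\ge(\log2)/2$.

Suppose the formula is unsatisfiable, and let $\mathbf w\in\mathcal W$ have $F(\mathbf w)=\eta>0$. In every cell, $\eta\le\sum_{i\in\mathcal U_b}\gamma_i$. A clause BS must therefore use total power at least $\eta/3$, and so power at least $\eta/9$ on some antenna $n$. Select the corresponding literal $l_n$ in each clause.

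Two selected literals are complementary, since otherwise the formula would be satisfiable. Both users of that variable then have $q_i\ge\Gamma^2\eta/9$. Their signal powers sum to at most one, so $\eta\le9/(\Gamma^2\eta)$. Hence $\eta^\star\le3/\Gamma$.

The choice $\Gamma=2^{B^k+4}$ has polynomial encoding length and separates the two cases by more than a factor $2^{B^k}$. For larger $K$ and $N$, duplicate users within each cell and append zero channel entries. Both bounds remain valid. ∎
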